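# Network-Independent Limits of a Distributed Krasnoselskii–Mann Algorithm Require an Affine Solution Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alaviani and Elia proved that a distributed Krasnoselskii–Mann algorithm solves linear equations over a random network, and that the solution it selects does not depend on the network. The same algorithm also solves linear inequalities, convex feasibility problems, and general common fixed point problems. We ask for which of these the limit remains independent of the network. For undirected networks, we prove that this happens if and only if the solution set is affine, provided that the randomness reaches every agent in the sense of a Kalman-type test. The test cannot be weakened, and on a connected bipartite graph one unreliable link is enough to pass it. No smoothness or regularity of the local operators is assumed. We extend the characterization to directed networks under either of two additional hypotheses. We also show that, when the network can be idle and the weight of the local step tends to zero, the network can move the limit by a fixed fraction of the diameter of a bounded solution set. Two examples illustrate the sharpness of the results.

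## I. Introduction

A group of agents that solves a problem with many solutions also selects one of them. If the links between the agents fail at random, two runs with the same data and the same initial states may end at different solutions. It is therefore useful to know when the outcome is reproducible.

For linear equations $Ax=b$ whose rows are divided among the agents, as in [2], the answer is favorable. Alaviani and Elia [1] combine a doubly stochastic averaging step with a local step in a Krasnoselskii–Mann iteration. Without B-connectivity or any knowledge of the distribution of the graphs, they show that the limit is the solution nearest to the initial states. The same limit is found for continuous-time flows over balanced graphs in [3] and for projection consensus over $*$-mixing networks in [4].

For nonlinear problems, convergence to *some* solution is known for convex sets [5], paracontractions [6], and nonexpansive operators [7]. A prescribed solution can be obtained by passing to a different, dual algorithm [8]. The selection result of [1] rests on the fact that a sequence which is Fejér monotone with respect to an affine set has a constant projection onto that set [9, Ch. 5]. It is folklore that the limit of a projection method may depend on the order of the steps when the sets are not affine. Individual examples, however, do not tell us which nonlinear problems keep a network-independent limit. Two related results address other questions. Limit cycles of periodic projections admit no variational characterization [10], and invariant retractions onto the common fixed point set exist for amenable semigroups of nonexpansive maps [11]. We know of no converse to the selection result of [1].

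**Contribution:** We study the algorithm of [1] with arbitrary nonexpansive local operators. Theorem 1 determines exactly those undirected random networks on which a network-independent limit forces the solution set to be affine. On these networks, every problem with a non-affine solution set has initial states with a random limit, and even the expected limit depends on the distribution of the graphs. Theorem 2 treats directed networks, and Theorem 3 measures the size of the effect.

The main step is to compose the update for one graph with the inverse of the update for another. Although both updates are nonexpansive, this composition is hyperbolic in the directions in which the two weight matrices differ. We exploit this with an argument modeled on Hopf's [12], using an indefinite quadratic form in the manner of Lewowicz [13].

Section II collects known facts, and Section III states the problem. Section IV contains the results, and Section V the examples.

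*Notations:* Norms are Euclidean. The vectors $\mathbf 1$ and $e_i$ are the all-ones vector and the $i$-th coordinate vector of $\mathbb R^m$. A vector $x\in\mathbb R^{mq}$ has blocks $x_1,\dots,x_m\in\mathbb R^q$ with average $\bar x$. An $m\times m$ matrix $M$ acts on $\mathbb R^{mq}$ as $M\otimes I_q$. We write $P_C$ for the projection onto $C$, and $\operatorname{aff}C$ for the affine hull of $C$.

## II. Preliminaries

**Definition 1:** A map $T:\mathbb R^n\to\mathbb R^n$ is *nonexpansive* if it is 1-Lipschitz, and *firmly nonexpansive* if $2T-I$ is nonexpansive. It is *strongly monotone* with modulus $\sigma>0$ if $\langle Tx-Ty,x-y\rangle\ge\sigma\|x-y\|^2$ for all $x,y$.

The fixed point set of a nonexpansive map is closed and convex [9].

**Lemma 1** [14]: Let finitely many firmly nonexpansive maps of $\mathbb R^n$ have a common fixed point. If they are applied successively, each one infinitely often, then the iterates converge to a common fixed point.

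**Lemma 2** [9]: A nonexpansive map $T$ that is strongly monotone with modulus $\sigma$ is a bijection, and $T^{-1}$ is $1/\sigma$-Lipschitz. If $T$ is a gradient, then $T^{-1}$ is the gradient of a strongly convex function.

**Lemma 3** *(Invariance of domain)*: A continuous injective map of $\mathbb R^n$ into itself has an open image.

**Definition 2:** The *recession cone* of a nonempty closed convex set $C$ is $\operatorname{rec}C=\{d: C+d\subseteq C\}$. Its *lineality space* is $\operatorname{rec}C\cap(-\operatorname{rec}C)$. The *polar* of a cone $K$ is $K^\circ=\{v:\langle v,d\rangle\le0\ \text{for all }d\in K\}$.

**Lemma 4** [15]: Let closed convex sets $F_1,\dots,F_m\subseteq\mathbb R^q$ have a nonempty intersection $F$ with lineality space $E$. Then $(\operatorname{rec}F)^\circ$ is the closure of $\sum_i(\operatorname{rec}F_i)^\circ$, and its linear span is $E^\perp$. The set $P_{E^\perp}F$ is bounded if and only if $\operatorname{rec}F=E$.

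## III. Problem Formulation

There are $m\ge2$ agents and a finite set $\Omega^*$ of possible communication graphs. Each $\gamma\in\Omega^*$ has a nonnegative weight matrix $W_\gamma$. Its off-diagonal entry $(i,j)$ is positive exactly when agent $i$ receives from agent $j$. The network assumptions are those of [1].

**Assumption 1:** Every $W_\gamma$ is doubly stochastic and has a positive diagonal.

**Assumption 2:** The union of the graphs in $\Omega^*$ is strongly connected.

Agent $i$ holds a private operator $H_i:\mathbb R^q\to\mathbb R^q$ with fixed point set $F_i$.

**Assumption 3:** Every $H_i$ is nonexpansive, and the solution set $F=\bigcap_iF_i$ is nonempty.

Assumptions 1–3 are in force throughout, and $E$ denotes the lineality space of $F$. Put $H(x)=(H_1(x_1),\dots,H_m(x_m))$ and fix $\beta\in(0,1)$. For a realization $\omega=(\omega_0,\omega_1,\dots)$ of the network, the algorithm is

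$$x(n+1)=Q_{\omega_n}(x(n)),\qquad Q_\gamma(x)=\tfrac12x+\tfrac12\big[(1-\beta)W_\gamma x+\beta H(x)\big].\tag{1}$$

With $a=(1-\beta)/2$, we can also write

$$Q_\gamma(x)=V_\gamma x-g(x),\qquad V_\gamma=(1-a)I+aW_\gamma,\qquad g_i=\tfrac\beta2(I-H_i).\tag{2}$$

Here $g$ acts block by block, and $g_i$ vanishes exactly on $F_i$.

**Remark 1:** The algorithm of [1] is the case $H_i(z)=z-\theta_iA_i^T(A_iz-b_i)$, where $0<\theta_i<2/\lambda_{\max}(A_iA_i^T)$. The linear inequalities $A_iz\le b_i$ correspond to

$$H_i(z)=z-\theta_iA_i^T(A_iz-b_i)_+ .\tag{3}$$

These operators are gradients, as are projections onto closed convex sets and proximal maps.

**Definition 3:** A realization is *admissible* if the graphs that occur in it infinitely often have a strongly connected union.

Lemma 5 below shows that, along an admissible realization $\omega$, all agents converge to one point $\Lambda_\omega(x(0))\in F$.

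**Definition 4:** The limit of (1) is *network-independent* if the map $\Lambda_\omega$ is the same for all admissible $\omega$. We then denote it by $\Lambda$.

**Problem 1:** Determine the operators $H_1,\dots,H_m$ for which the limit of (1) is network-independent.

The answer must involve $\Omega^*$, since a network with only one graph has only one realization. Fix any $o\in\Omega^*$ and define the following subspaces of $\mathbb R^m$:

$$\mathcal U=\sum_{\gamma,\gamma'\in\Omega^*}\operatorname{range}(W_\gamma-W_{\gamma'}),\qquad \mathcal K=\mathcal U+W_o\,\mathcal U+\dots+W_o^{m-1}\mathcal U .$$

The space $\mathcal K$ is the smallest subspace that contains $\mathcal U$ and is invariant under every $W_\gamma$. Hence it does not depend on $o$. By Assumption 1, it is orthogonal to $\mathbf 1$.

**Definition 5:** Agent $i$ is *exposed* if $v_i\ne0$ for some $v\in\mathcal K$.

**Remark 2:** If the switching is regarded as an input to the averaging dynamics, then $\mathcal K$ is the controllable subspace. An agent whose own row of $W_\gamma$ varies with $\gamma$ is exposed. An agent whose links are all reliable may be exposed through other agents.

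## IV. Main Results

We first record the convergence of (1), which follows as in [1].

**Lemma 5:** Let $w$ be the smallest diagonal entry of the matrices $W_\gamma$.

a) Each $Q_\gamma$ is firmly nonexpansive and strongly monotone with modulus $\sigma=(1-\beta)w$. If $\|Q_\gamma(x)-Q_\gamma(y)\|=\|x-y\|$, then $W_\gamma(x-y)=x-y$ and $g(x)=g(y)$.

b) For admissible $\omega$, the sequence (1) started at $x$ converges to $\mathbf 1\otimes\Lambda_\omega(x)$, where $\Lambda_\omega(x)\in F$. We have $\Lambda_\omega(x)=\bar x$ on $F^m$, and for all $x,y$,

$$\sqrt m\,\|\Lambda_\omega(x)-\Lambda_\omega(y)\|\le\|x-y\|.\tag{4}$$

c) For admissible $\omega$ and all $x$, we have $P_E\Lambda_\omega(x)=P_E\bar x$.

*Proof:* See Appendix A.

The following theorem is our main result.

**Theorem 1:** Suppose that the matrices $W_\gamma$ are symmetric.

a) If every agent is exposed, then the limit of (1) is network-independent if and only if $F$ is affine. In that case, $\Lambda(x)=P_F\bar x$.

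b) If $F$ has nonempty interior, then the limit of (1) is network-independent if and only if $H_i=I$ for every exposed agent $i$.

**Remark 3:** The network condition in part a) is necessary. If some agent is not exposed, give it the projection onto a half-space and give all the others the identity. By part b), the limit is network-independent, although $F$ is not affine.

The proof uses three lemmas. The first also shows that Definition 4 agrees with two apparently weaker probabilistic requirements.

**Lemma 6:** The following statements are equivalent.

i) The limit of (1) is network-independent.

ii) There is an almost surely admissible random process, giving positive probability to every finite initial sequence of graphs, under which the limit is almost surely constant for each initial state.

iii) For each initial state, the expected limit is the same for all i.i.d. processes that give positive probability to every graph.

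If these statements hold, then

$$\Lambda\circ Q_\gamma=\Lambda\quad\text{for all }\gamma\in\Omega^*,\tag{5}$$

and for all $x\in\mathbb R^{mq}$ and $d\in\mathbb R^q$,

$$\Lambda(x+\mathbf 1\otimes d)=\Lambda(x)+d\quad\Longrightarrow\quad g(x+\mathbf 1\otimes d)=g(x).\tag{6}$$

*Proof:* See Appendix B.

**Lemma 7:** Suppose that the matrices $W_\gamma$ are symmetric and that the limit is network-independent. Then

$$\Lambda(x+u)=\Lambda(x)\quad\text{for all }x\in\mathbb R^{mq},\ u\in\mathcal U\otimes\mathbb R^q.\tag{7}$$

*Proof:* See Appendix C.

**Lemma 8:** Suppose that the limit is network-independent and that (7) holds. The weights need not be symmetric. Then $\operatorname{aff}F\subseteq F_i$ for every exposed agent $i$.

*Proof:* See Appendix D.

*Proof of Theorem 1:* Suppose that the limit is network-independent. Lemmas 7 and 8 give $\operatorname{aff}F\subseteq F_i$ for every exposed agent. If all agents are exposed, then $\operatorname{aff}F\subseteq F$, so $F$ is affine. If $F$ has nonempty interior, then $\operatorname{aff}F=\mathbb R^q$, so $H_i=I$ for every exposed agent. This proves necessity in both parts.

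If $F$ is affine, then it is a translate of $E$, and a point of $F$ is determined by its projection onto $E$. Lemma 5c) therefore gives $\Lambda_\omega(x)=P_F\bar x$ for every admissible $\omega$. This argument does not use symmetry.

Finally, suppose that $H_i=I$ for every exposed agent. A vector in $\mathcal K\otimes\mathbb R^q$ has zero blocks at all other agents. Hence $g(x)=g(x')$ whenever $x-x'\in\mathcal K\otimes\mathbb R^q$. For such a pair, (2) gives

$$Q_\gamma(x)-Q_{\gamma'}(x')=V_\gamma(x-x')+a(W_\gamma-W_{\gamma'})x'\in\mathcal K\otimes\mathbb R^q .$$

By induction, two trajectories from the same initial state always differ by an element of $\mathcal K\otimes\mathbb R^q$. Since $\mathcal K\perp\mathbf 1$, they have equal averages, and thus equal limits. This completes the proof.

**Corollary 1:** Suppose that the weights are symmetric and that some graph $o\in\Omega^*$ is connected and bipartite, for instance a tree or a grid. Suppose that another graph in $\Omega^*$ is obtained from $o$ by deleting one link and adding its weight to the two corresponding diagonal entries. Then the limit of (1) is network-independent if and only if $F$ is affine.

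*Proof:* Let $\{j,l\}$ be the link. The two weight matrices differ by a nonzero multiple of $(e_j-e_l)(e_j-e_l)^T$, so $e_j-e_l\in\mathcal U$. Because $o$ is bipartite, the distances in $o$ from an agent $i$ to $j$ and to $l$ are different. If $k$ is the smaller distance, then exactly one of $(W_o^k)_{ij}$ and $(W_o^k)_{il}$ is nonzero. Thus $i$ is exposed, and Theorem 1a) applies.

**Remark 4:** Theorem 1 depends on the form of (1), whose steps are invertible. Consider instead the iteration that first projects every state onto a common closed convex set $F$ and then applies $W_{\omega_n}$. Its limit is $\frac1m\sum_iP_Fx_i(0)$ for every admissible realization, whatever the shape of $F$. The theorem is therefore not a general property of Fejér monotone iterations.

We next drop the symmetry of the weights.

**Theorem 2:** Suppose that one of the following conditions holds.

a) Every $H_i$ is a gradient, and every agent is isolated in at least one graph of $\Omega^*$.

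b) The set $F$ has nonempty interior, and for every $i$ the $i$-th row of $W_\gamma$ varies with $\gamma$.

Then the limit of (1) is network-independent if and only if $F$ is affine.

*Proof:* See Appendix E.

To measure the influence of the network, define

$$s(x)=\operatorname{diam}\{\Lambda_\omega(x):\omega\text{ admissible}\},\qquad s^*(\beta)=\sup_xs(x),\qquad D=\operatorname{diam}P_{E^\perp}F .$$

Thus $D=0$ exactly when $F$ is affine, and $D$ is the diameter of $F$ when $F$ is bounded. The value $D=\infty$ is allowed. By (4), the set of initial states with $s(x)>0$ is open.

For linear inequalities, the effect is of first order in the initial error.

**Corollary 2:** Let the operators be given by (3), and let the hypotheses of Theorem 1a) or Theorem 2 hold. Let $f$ be a relative boundary point of $F$. Then there are $u\in\mathbb R^{mq}$ and $c>0$ such that $s(\mathbf 1\otimes f+tu)=ct$ for all sufficiently small $t>0$.

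*Proof:* Delete the inequalities that are strict at $f$. The solution set becomes $f$ plus the tangent cone of $F$ at $f$, which is not affine. The reduced problem therefore has a state $\mathbf 1\otimes f+u$ at which $s$ takes a value $c>0$. Its dynamics are positively homogeneous about $\mathbf 1\otimes f$, so its value of $s$ at $\mathbf 1\otimes f+tu$ is $ct$. All trajectories from this state remain within $t\|u\|$ of $\mathbf 1\otimes f$. For small $t$ they never violate a deleted inequality, so they are also the trajectories of the original problem.

**Theorem 3:** We have $s^*(\beta)\le D$ for every $\beta$. If $\Omega^*$ contains the graph without links, then

$$\liminf_{\beta\to0}s^*(\beta)\ge\begin{cases}D/2,& m>q,\\ D/4,& m\le q.\end{cases}$$

Neither symmetric weights nor gradient operators are required.

*Proof:* See Appendix F.

**Remark 5:** Example 1 shows that the constant $1/2$ cannot be increased in general. We do not know whether $1/4$ is optimal. We also do not know whether Theorem 1a) holds for all directed networks. Theorem 2 covers only the two stated cases.

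## V. Numerical Examples

*Example 1:* Let $m=2$, $q=1$, and $H_1=H_2=P_{[-1,1]}$, so that $D=2$. The link is either off, with $W=I$, or on, with $W=\frac12\mathbf 1\mathbf 1^T$.

The map $G=I-g_1=I-g_2$ is odd and increasing, and one step replaces $x_1+x_2$ by $G(x_1)+G(x_2)$. The sign of the sum is therefore preserved. All limits from a given state lie in $[0,1]$ or all lie in $[-1,0]$. Hence $s^*(\beta)\le1=D/2$ for every $\beta$.

Now take $\beta=1/2$ and $x(0)=(15,-1)$. If the link is on at the first step, then $x(1)=(9.5,1)$. The set $[1,\infty)^2$ is invariant, so the limit is $1$. If the link is off for the first $k$ steps, then $x(k)=(1+14(3/4)^k,-1)$. By Lemma 5b), the limit is then within $14(3/4)^k/\sqrt2$ of $0$. Thus $s(x(0))=D/2$. If the link is on independently with probability $p$, the expected limit tends to $1$ as $p\to1$ and to $0$ as $p\to0$.

*Example 2:* Let $m=3$ and $q=1$. The links $\{1,2\}$ and $\{1,3\}$ are reliable, with symmetric weights $w_2,w_3\in(0,1/3]$. The link $\{2,3\}$ has weight $1/3$ and may fail. Diagonal entries complete each row sum to one. Agent 1 holds the inequality $z\le0$, and $H_2=H_3=I$.

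Here $\mathcal U$ is spanned by $e_2-e_3$, and the first entry of $W_\gamma(e_2-e_3)$ is $w_2-w_3$. If $w_2=w_3$, then $\mathcal K=\mathcal U$ and agent 1 is not exposed. By Theorem 1b), the limit is network-independent. If $w_2\ne w_3$, then all agents are exposed, and the limit depends on the realization for a nonempty open set of initial states.

## VI. Conclusion

The network-independent limit found in [1] characterizes affine solution sets. On undirected networks, this characterization holds precisely when every agent is exposed to the randomness, and a single unreliable link can suffice. It also holds on directed networks under either hypothesis of Theorem 2. When the solution set is not affine, the influence of the network can be comparable to the size of that set. An exact network condition for directed graphs remains open.

## Appendix A

*Proof of Lemma 5:* a) A nonnegative matrix whose row and column sums all equal $c$ has norm at most $c$. Thus $\|W_\gamma\|\le1$, and $2Q_\gamma-I=(1-\beta)W_\gamma+\beta H$ is nonexpansive. Similarly, $\|W_\gamma-wI\|\le1-w$. With $u=x-y$, this gives

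$$\langle Q_\gamma(x)-Q_\gamma(y),u\rangle\ge\Big(\tfrac12+\tfrac{1-\beta}2(2w-1)-\tfrac\beta2\Big)\|u\|^2=\sigma\|u\|^2.$$

The vector $Q_\gamma(x)-Q_\gamma(y)$ is a convex combination, with positive coefficients, of $u$, $W_\gamma u$, and $H(x)-H(y)$. Each has norm at most $\|u\|$. If the combination has norm $\|u\|$, strict convexity forces the three vectors to coincide. This is the last claim of part a).

b) Apply part a) with $y=\mathbf 1\otimes f$, where $f\in F$. It shows that $x$ is fixed by $Q_\gamma$ exactly when $W_\gamma x=x$ and $g(x)=0$. Moreover,

$$\langle x,(I-W_\gamma)x\rangle=\tfrac12\sum_{i,j}(W_\gamma)_{ij}\|x_i-x_j\|^2 .$$

For admissible $\omega$, the common fixed points of the maps that occur infinitely often are therefore the vectors $\mathbf 1\otimes f$ with $f\in F$. Lemma 1, applied to a tail of the sequence, gives convergence. Nonexpansiveness gives (4). The set $F^m$ is invariant and $g$ vanishes on it, so the average is conserved there.

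c) For $f\in F$, $d\in E$, and every real $t$,

$$\|Q_\gamma(x)-\mathbf 1\otimes(f+td)\|^2\le\|x-\mathbf 1\otimes(f+td)\|^2.$$

The terms in $t^2$ cancel, so the coefficients of $t$ must agree. Hence $\langle Q_\gamma(x)-x,\mathbf 1\otimes d\rangle=0$, and $P_E\bar x$ is conserved at every step.

## Appendix B

*Proof of Lemma 6:* An i.i.d. process giving positive probability to every graph is almost surely admissible. Thus i) implies ii) and iii).

Assume ii). Fix an initial state, and let $c$ be its almost sure limit. Let $\omega$ be any admissible realization, with limit $f$. Given $\varepsilon>0$, choose $n$ such that $\|x(n)-\mathbf 1\otimes f\|\le\varepsilon$. No later step can increase this distance. Hence every admissible realization with the same first $n$ graphs has its limit within $\varepsilon$ of $f$. These realizations have positive probability, so $\|c-f\|\le\varepsilon$. Therefore $f=c$, and i) holds.

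Assume iii), and let $M(x)$ be the common expected limit. By Lemma 5b), $M$ is continuous and $M(\mathbf 1\otimes f)=f$ for $f\in F$. Conditioning on the first graph gives

$$M(x)=\sum_\gamma p_\gamma M(Q_\gamma(x))$$

for every positive probability vector $p$. Letting $p$ approach a vertex of the simplex gives $M\circ Q_\gamma=M$. Along every admissible realization we then have $M(x(0))=M(x(n))\to\Lambda_\omega(x(0))$. This proves i).

Prefixing a graph to an admissible realization preserves admissibility, which gives (5). For (6), put $y=x+\mathbf 1\otimes d$. By (4) and (5),

$$\|y-x\|=\sqrt m\,\|\Lambda(y)-\Lambda(x)\|\le\|Q_\gamma(y)-Q_\gamma(x)\|\le\|y-x\|.$$

Lemma 5a) now yields $g(y)=g(x)$.

## Appendix C

*Proof of Lemma 7:* Fix $\gamma,\gamma'\in\Omega^*$, and regard $\Delta=V_\gamma-V_{\gamma'}$ as a symmetric operator on $\mathbb R^{mq}$. Let $Y$ be its range. As the pair of graphs varies, these ranges span $\mathcal U\otimes\mathbb R^q$. It therefore suffices to show that $\Lambda$ is constant on each coset of $Y$.

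By Lemmas 2 and 5a), $S=Q_\gamma\circ Q_{\gamma'}^{-1}$ is a homeomorphism. By (2) and (5),

$$S(y)=y+\Delta Q_{\gamma'}^{-1}(y),\qquad \Lambda\circ S=\Lambda .$$

In particular, $S$ and $S^{-1}$ preserve every coset of $Y$.

*Step 1: An increasing quadratic form.* Let $\Delta^\dagger$ be the pseudoinverse of $\Delta$, and put $J(u)=\langle u,\Delta^\dagger u\rangle$ for $u\in Y$. For $y,z$ in the same coset, set

$$u=y-z,\qquad u'=S(y)-S(z),\qquad \xi=Q_{\gamma'}^{-1}(y)-Q_{\gamma'}^{-1}(z).$$

Then $u'-u=\Delta\xi$ and $u+u'\in Y$. Since $\Delta$ is symmetric,

$$J(u')-J(u)=\langle u'+u,\Delta^\dagger\Delta\xi\rangle=\langle u',\xi\rangle+\langle u,\xi\rangle .$$

Both $Q_\gamma$ and $Q_{\gamma'}$ are strongly monotone and nonexpansive. Hence

$$J(u')-J(u)\ge2\sigma\|\xi\|^2\ge2\sigma\max\{\|u\|^2,\|u'\|^2\}.\tag{8}$$

*Step 2: An orbit joining two given orbits.* Write $Y=Y_+\oplus Y_-$ for the positive and negative spectral subspaces of $\Delta$. Let $P_+$ be the orthogonal projection onto $Y_+$. The form $J$ is positive definite on $Y_+$ and negative definite on $Y_-$. Also, $J(P_+u)\ge J(u)$ for $u\in Y$.

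Fix $y,z$ in the same coset and an integer $N\ge1$. Define a continuous map $\Phi:Y_+\to Y_+$ by

$$\Phi(v)=P_+\big(S^{2N}(S^{-N}z+v)-S^Ny\big).$$

Applying (8) $2N$ times gives $J(\Phi(v)-\Phi(v'))\ge J(v-v')$. Thus $\Phi$ does not decrease distances in the norm $\sqrt J$ of $Y_+$. It is consequently injective and has a closed image. The image is also open by Lemma 3, so $\Phi$ is onto. This is trivially true if $Y_+=\{0\}$.

Choose $v$ with $\Phi(v)=0$, and put $p=S^N(S^{-N}z+v)$. Then $p$ lies in the same coset as $y$ and $z$, and

$$S^Np-S^Ny\in Y_-,\qquad S^{-N}p-S^{-N}z\in Y_+.\tag{9}$$

*Step 3: A bound independent of $N$.* Let

$$\Sigma_+=\sum_{n=0}^{N-1}\|S^np-S^ny\|^2,\qquad \Sigma_-=\sum_{n=0}^{N-1}\|S^{-n}p-S^{-n}z\|^2,\qquad\Sigma=\Sigma_++\Sigma_- .$$

Telescoping (8) and using (9), we obtain

$$2\sigma\Sigma_+\le-J(p-y),\qquad 2\sigma\Sigma_-\le J(p-z).$$

The terms with $n=0$ show that $\|p-y\|^2+\|p-z\|^2\le\Sigma$. Adding the two inequalities therefore gives

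$$2\sigma\Sigma\le\big\langle(p-z)+(p-y),\Delta^\dagger(y-z)\big\rangle\le\sqrt{2\Sigma}\,\|\Delta^\dagger(y-z)\| .$$

Hence $\Sigma\le C$, where $C=\|\Delta^\dagger(y-z)\|^2/(2\sigma^2)$ does not depend on $N$.

By (4) and the invariance of $\Lambda$ under $S$, every term of $\Sigma_+$ is at least $m\|\Lambda(p)-\Lambda(y)\|^2$. Likewise, every term of $\Sigma_-$ is at least $m\|\Lambda(p)-\Lambda(z)\|^2$. It follows that

$$\|\Lambda(y)-\Lambda(z)\|\le2\sqrt{C/(mN)} .$$

Letting $N\to\infty$ proves the lemma.

## Appendix D

*Proof of Lemma 8:* Fix $f$ in the relative interior of $F$, and let $d$ satisfy $f\pm d\in F$. The lines $f+\mathbb Rd$ obtained in this way cover $\operatorname{aff}F$. We show that each of them lies in $F_i$ for every exposed agent $i$.

For $v\in\mathbb R^m$, put $X(v)=\mathbf 1\otimes f+v\otimes d$. Call a subspace $\mathcal L\subseteq\mathbb R^m$ *neutral* if

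$$\Lambda(X(v+t\mathbf 1))=f+td\quad\text{for all }v\in\mathcal L,\ |t|\le1 .$$

The zero subspace is neutral. By (7), $\mathcal L+\mathcal U$ is neutral whenever $\mathcal L$ is.

Let $\mathcal L$ be neutral. By (6),

$$g_i(f+(v_i+t)d)=g_i(f+v_id)\quad\text{for all }v\in\mathcal L,\ |t|\le1,\ 1\le i\le m.$$

If the coordinate $v_i$ is not identically zero on $\mathcal L$, it takes every real value. The function $\tau\mapsto g_i(f+\tau d)$ is then locally constant on $\mathbb R$, and it vanishes at zero. Thus

$$f+\mathbb Rd\subseteq F_i\quad\text{whenever }v_i\ne0\text{ for some }v\in\mathcal L.\tag{10}$$

For each remaining agent, the corresponding block of $X(v+t\mathbf 1)$ is $f+td\in F$. Consequently $g(X(v+t\mathbf 1))=0$ for all $v\in\mathcal L$ and $|t|\le1$. By (2),

$$Q_o(X(v+t\mathbf 1))=X(V_ov+t\mathbf 1).$$

It follows from (5) that $V_o\mathcal L$ is neutral.

Starting from $\{0\}$ and applying $\mathcal L\mapsto V_o\mathcal L+\mathcal U$ a total of $m$ times, we find that $\sum_{k<m}V_o^k\,\mathcal U$ is neutral. This subspace equals $\mathcal K$, because $V_o=(1-a)I+aW_o$ with $a\ne0$. Statement (10) for $\mathcal L=\mathcal K$ proves the lemma.

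## Appendix E

*Proof of Theorem 2:* Sufficiency was shown in the proof of Theorem 1. Suppose that the limit is network-independent.

a) Put $G_i=I-g_i$ and $G=I-g$. These maps are firmly nonexpansive gradients, and they are strongly monotone with modulus $1-\beta=2a$.

Let agent $i$ be isolated in the graph $\gamma$. Let $x'$ be obtained from $x$ by replacing $x_i$ with $G_i(x_i)$. The states $Q_\gamma^n(x)$ and $Q_\gamma^n(x')$ differ only in block $i$. Their difference there is $G_i^n(x_i)-G_i^{n+1}(x_i)$, which tends to zero by Lemma 1. By (4) and (5), $\Lambda(x')=\Lambda(x)$. Applying this to each agent in turn gives $\Lambda\circ G=\Lambda$.

Now fix any graph $\gamma$, and put $L=I-W_\gamma$, acting on $\mathbb R^{mq}$. The map $S=Q_\gamma\circ G^{-1}$ preserves $\Lambda$, and

$$S(y)=y-aLx,\qquad x=G^{-1}(y).$$

By Lemma 2, $G^{-1}=\nabla\Psi$ for a strongly convex function $\Psi$ whose gradient is $1/(2a)$-Lipschitz. Since $\|W_\gamma\|\le1$, we have $\|Lx\|^2\le2\langle x,Lx\rangle$. Therefore

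$$\Psi(S(y))\le\Psi(y)-a\langle x,Lx\rangle+\tfrac a4\|Lx\|^2\le\Psi(y)-\tfrac a4\|Lx\|^2 .$$

The orbit $S^n(y)$ is thus bounded, and each of its cluster points $y^*\in y+\operatorname{range}L$ satisfies $L\nabla\Psi(y^*)=0$. A linear contraction and its transpose have the same fixed vectors, so $\ker L=(\operatorname{range}L)^\perp$. Hence $y^*$ is the unique minimizer of $\Psi$ on this coset. By continuity, $\Lambda(y)=\Lambda(y^*)$, so $\Lambda$ is constant on the coset.

This holds for every $\gamma$. Since $W_\gamma-W_{\gamma'}=(I-W_{\gamma'})-(I-W_\gamma)$, property (7) follows. Each agent is isolated in one graph and has an incoming link in another, so it is exposed. Lemma 8 shows that $F$ is affine.

b) We first show that, for any two graphs $\gamma,\gamma'$,

$$Q_\gamma(x)\in F^m\quad\Longrightarrow\quad Q_{\gamma'}(x)\in F_1\times\dots\times F_m.\tag{11}$$

The homeomorphism $Q_{\gamma'}\circ Q_\gamma^{-1}$ preserves both $\Lambda$ and the average. It maps $(\operatorname{int}F)^m$ onto a connected open set $O$, and Lemma 5b) gives $\Lambda(y)=\bar y$ on $O$. By (6), $g(y+\mathbf 1\otimes d)=g(y)$ for $y\in O$ and all small $d\in\mathbb R^q$. Thus each $g_i$ is constant near $y_i$, so $g$ is locally constant on $O$. The set $O$ contains $\mathbf 1\otimes c$ for every $c\in\operatorname{int}F$. Hence $g=0$ on $O$, and (11) follows by taking closures.

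Suppose now that $F\ne\mathbb R^q$. Translate so that $0\in\operatorname{int}F$. Let $f$ be a boundary point of $F$ nearest to $0$, and put $r=\|f\|$. Then $f$ is a boundary point of some $F_i$. Since $F_i$ contains the ball of radius $r$ about $0$, its supporting hyperplane at $f$ gives

$$F_i\subseteq\{z:\langle z-f,f\rangle\le0\}.\tag{12}$$

Choose $\gamma,\gamma'$ such that the $i$-th row $\delta$ of $V_{\gamma'}-V_\gamma$ is nonzero and $\delta_i\ge0$. The entries of $\delta$ sum to zero, so $\delta_j\ne0$ for some $j\ne i$.

For $\varepsilon\ge0$, put $x_j=\varepsilon\delta_jf$ for $j\ne i$, and choose $x_i$ so that $(Q_\gamma(x))_i=f$. The Lipschitz map $z\mapsto(V_\gamma)_{ii}z-g_i(z)$ is strongly monotone with modulus $(V_\gamma)_{ii}-\beta>a$. Hence $x_i$ exists, is unique, and depends continuously on $\varepsilon$.

At $\varepsilon=0$, strong monotonicity gives $\langle x_i,f\rangle>a\|x_i\|^2>0$, and therefore $a\|x_i\|<r$. The other blocks of $Q_\gamma(x)$ are $a(W_\gamma)_{ji}x_i$, which have norm less than $r$. For small $\varepsilon>0$, we thus still have $Q_\gamma(x)\in F^m$ and $\langle x_i,f\rangle>0$. However,

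$$\big\langle(Q_{\gamma'}(x))_i-f,\,f\big\rangle=\delta_i\langle x_i,f\rangle+\varepsilon r^2\sum_{j\ne i}\delta_j^2>0 .$$

This contradicts (11) and (12). Hence $F=\mathbb R^q$, which is affine.

## Appendix F

*Proof of Theorem 3:* By Lemma 5c), two limits from the same state have the same projection onto $E$. This gives $s^*(\beta)\le D$.

For the lower bound, translate so that $0\in F$. Let $\ell=\liminf_{\beta\to0}s^*(\beta)$, which we may assume to be finite.

*Step 1: Passing to the limit in $\beta$.* Let $\Lambda^\beta$ be the limit map of a fixed periodic realization that runs through all of $\Omega^*$. By Lemma 1, $R_i^\beta=\lim_n(I-g_i)^n$ is a nonexpansive retraction onto $F_i$. Let $R^\beta$ apply these retractions block by block. Prefixing arbitrarily many steps without links to the periodic realization gives

$$\|\Lambda^\beta(R^\beta x)-\Lambda^\beta(x)\|\le s^*(\beta).$$

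All these maps are nonexpansive and vanish at the origin. By the Arzelà–Ascoli theorem, there is a sequence $\beta\to0$ along which $s^*(\beta)\to\ell$ and the maps converge locally uniformly. Denote their limits by $\Lambda^0$ and $R_i$. Each $R_i$ is again a nonexpansive retraction onto $F_i$.

The map $\Lambda^\beta$ is invariant under one period of (1). Thus $\Lambda^0$ is invariant under the corresponding product of the matrices $\frac12(I+W_\gamma)$. By Lemma 1 and Assumptions 1–2, the powers of this product converge to the map $x\mapsto\mathbf 1\otimes\bar x$. Hence $\Lambda^0(x)=\lambda(\bar x)$, where $\lambda$ is continuous and equals the identity on $F$. We obtain

$$\|\lambda(\overline{Rx})-\lambda(\bar x)\|\le\ell\quad\text{for all }x.\tag{13}$$

*Step 2: The range of $I-R_i$.* We show that its closure contains $C_i=(\operatorname{rec}F_i)^\circ$, by a standard resolvent argument (compare [16]). Let $v\in C_i$. For $0<t<1$, the contraction principle gives a point $z_t=t(v+R_iz_t)$. Put $h_t=(1-t)z_t/t$. Since $\|R_iz_t\|\le\|z_t\|$, we have

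$$\|h_t\|\le\|v\|,\qquad z_t-R_iz_t=v-h_t,\qquad\langle v-h_t,h_t\rangle\ge0 .$$

Let $h$ be a cluster point of $h_t$ as $t\to1$. Along the same sequence, $(1-t)R_iz_t/t\to h$. Since $R_iz_t\in F_i$, it follows that $h\in\operatorname{rec}F_i$. Hence $\|h\|^2\le\langle v,h\rangle\le0$, and so $z_t-R_iz_t\to v$.

*Step 3: Translating the average.* Let $\mathcal I$ be a proper subset of the agents. Choose $c\in\mathbb R^q$ and points $z_i$ for $i\in\mathcal I$. Put $x_i=z_i$ and $x_i'=R_iz_i$ for $i\in\mathcal I$. Give $x$ and $x'$ the same remaining blocks, chosen so that $\bar x'=c$. Then $Rx=Rx'$, and two applications of (13) give

$$\Big\|\lambda\Big(c+\tfrac1m\sum_{i\in\mathcal I}(z_i-R_iz_i)\Big)-\lambda(c)\Big\|\le2\ell .$$

By Step 2 and continuity, $\|\lambda(c+v)-\lambda(c)\|\le2\ell$ for every $v\in\sum_{i\in\mathcal I}C_i$.

Every vector in $\sum_{i=1}^mC_i$ is a sum of two vectors of this kind. If $m>q$, one suffices by Carathéodory's theorem for cones. Put $\kappa=2$ if $m>q$ and $\kappa=4$ otherwise. Lemma 4 gives

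$$\|\lambda(c+v)-\lambda(c)\|\le\kappa\ell\quad\text{for all }c\in\mathbb R^q,\ v\in(\operatorname{rec}F)^\circ.\tag{14}$$

Let $f,f'\in P_{E^\perp}F=F\cap E^\perp$. By Lemma 4, $f-f'$ is a difference of two vectors of $(\operatorname{rec}F)^\circ$. Since $\lambda$ fixes $f$ and $f'$, (14) gives $\|f-f'\|\le2\kappa\ell$. Thus $D$ is finite, and Lemma 4 shows that $(\operatorname{rec}F)^\circ=E^\perp$. We may now take $c=f'$ and $v=f-f'$ in (14). This gives $D\le\kappa\ell$ and completes the proof.

## References

[1] S. S. Alaviani and N. Elia, "A distributed algorithm for solving linear algebraic equations over random networks," arXiv:1809.07955, 2018.

[2] S. Mou, J. Liu, and A. S. Morse, "A distributed algorithm for solving a linear algebraic equation," *IEEE Trans. Autom. Control*, vol. 60, 2015.

[3] G. Shi, B. D. O. Anderson, and U. Helmke, "Network flows that solve linear equations," *IEEE Trans. Autom. Control*, vol. 62, 2017.

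[4] P. Yi, J. Lei, Y. Hong, J. Chen, and G. Shi, "Distributed linear equations over random networks," arXiv:2008.09795, 2020.

[5] A. Nedić, A. Ozdaglar, and P. A. Parrilo, "Constrained consensus and optimization in multi-agent networks," *IEEE Trans. Autom. Control*, vol. 55, 2010.

[6] D. Fullmer and A. S. Morse, "A distributed algorithm for computing a common fixed point of a finite family of paracontractions," *IEEE Trans. Autom. Control*, vol. 63, 2018.

[7] X. Li and G. Feng, "Distributed algorithms for computing a common fixed point of a group of nonexpansive operators," arXiv:1902.02481, 2019.

[8] X. Wu and J. Lu, "Fenchel dual gradient methods for distributed convex optimization over time-varying networks," arXiv:1708.07620, 2017.

[9] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed. Springer, 2017.

[10] J.-B. Baillon, P. L. Combettes, and R. Cominetti, "There is no variational characterization of the cycles in the method of periodic projections," *J. Funct. Anal.*, vol. 262, 2012.

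[11] W. Takahashi, "A nonlinear ergodic theorem for an amenable semigroup of nonexpansive mappings in a Hilbert space," *Proc. Amer. Math. Soc.*, vol. 81, 1981.

[12] E. Hopf, "Statistik der geodätischen Linien in Mannigfaltigkeiten negativer Krümmung," *Ber. Verh. Sächs. Akad. Wiss. Leipzig*, vol. 91, 1939.

[13] J. Lewowicz, "Lyapunov functions and topological stability," *J. Differential Equations*, vol. 38, 1980.

[14] P. Tseng, "On the convergence of the products of firmly nonexpansive mappings," *SIAM J. Optim.*, vol. 2, 1992.

[15] R. T. Rockafellar, *Convex Analysis*. Princeton University Press, 1970.

[16] A. Pazy, "Asymptotic behavior of contractions in Hilbert space," *Israel J. Math.*, vol. 9, 1971.
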